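\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\EEE}{\mathbb{E}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mh}{\mathfrak{h}}
\newcommand{\e}{\epsilon}
\newcommand{\nK}{\|K\|_{2}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{fact}{Fact}
\newenvironment{pf}{\noindent\textbf{Proof}: }{\hfill$\Box$\medskip}

\begin{document}
\title{A short proof of the uniform in bandwidth\\ exact rate for kernel estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varron and Van Keilegom found the exact almost sure size of the deviations of
Nadaraya--Watson type sums, uniformly over a Vapnik--Chervonenkis class of
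functions, a compact set $H$ of locations and an interval of bandwidths. We give
a short proof of their theorem. The outer bound is obtained by applying
Bousquet's inequality once on each cell of the size of the bandwidth, so that no
fine discretisation and no oscillation estimate is needed. The inner bound is
proved directly, without the fixed bandwidth theorem of Einmahl and Mason. The
published statement needs a mild condition on $H$, which is met when $H$ is the
closure of its interior. We prove the theorem for exactly those sets $H$ for
which it is true.
\end{abstract}

\noindent {\large Key Words:} Concentration inequalities, kernel smoothing,
law of the logarithm, local empirical processes, uniformity in the bandwidth.

\section{Introduction and statement of the main results}
Let $(Y_i,Z_i)_{i\ge1}$ be independent copies of a random vector $(Y,Z)$ of
$\RRR^{d'}\times\RRR^d$, with law $P$. For a real function $\varphi$, write
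$P\varphi:=\EEE\varphi(Y,Z)$ and
$T_n(\varphi):=\sum_{i=1}^n(\varphi(Y_i,Z_i)-P\varphi)$. The random errors of
kernel estimators of densities, regression functions and conditional
distribution functions are all governed by sums of the form
\[
W_n(g,h,z):=f_Z(z)^{-1/2}\;T_n\Big((y,x)\mapsto
\big(\langle c_g(z),g(y)\rangle+d_g(z)\big)K\Big(\frac{x-z}{h}\Big)\Big).
\]
In this expression $f_Z$ is the density of $Z$, $K$ is a Borel kernel, $h>0$ is a
bandwidth, and $g$ ranges over a class $\GG$ of Borel maps from $\RRR^{d'}$ to
$\RRR^k$, each of which comes with coefficients $c_g:\RRR^d\to\RRR^k$ and
$d_g:\RRR^d\to\RRR$. Einmahl and Mason (2000) determined the exact almost sure
size of $\sup_{g,z}|W_n(g,h_n,z)|$ along one bandwidth sequence. Varron and Van
Keilegom (2011) showed that the constant is unchanged when $h$ also ranges over
an interval $[h_n,\mh_n]$.

Our purpose is to give a simpler proof of the latter result. We recall it in
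Section \ref{old} and state it in its precise form in Section \ref{new} (Theorem
\ref{T1}). The proof is in Section \ref{PT1}. Theorem \ref{T2}, proved in Section
\ref{PT2}, shows that the one amendment we make to the statement is unavoidable.

\subsection{A result of Varron and Van Keilegom}\label{old}
Let $H\subset\RRR^d$ be compact with nonempty interior, and let $O$ be an open
set containing $H$. We denote by $|\cdot|$ the maximum norm and set
$\nK^2:=\int K^2(u)du$. A class of functions is called \emph{pointwise separable}
if each of its members is the pointwise limit of a sequence taken from a fixed
countable subclass (van der Vaart and Wellner, 1996, p.~110). The assumptions are
as follows.
\begin{description}
\item[$(Hf)$] $(Y,Z)$ has a density $f(y,x)$ which is continuous in $x\in O$ for
each $y$. On $O$, the marginal $f_Z(x)=\int f(y,x)dy$ is continuous and lies
between two positive constants. The law of $Y$ given $Z=z$ is the one with
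density $f(\cdot,z)/f_Z(z)$.
\item[$(HG)$] For $l=1,\ldots,k$, the class $\GG_l$ of $l$-th coordinates of the
members of $\GG$ is pointwise separable and VC subgraph, with a finite measurable
envelope $G_l$. There are $p\in(2,\infty]$ and $\alpha<\infty$ such that the
$L^p$ norm of $G_l(Y)$ given $Z=z$ is at most $\alpha$, for all $l$ and $z\in O$.
\item[$(H\mathcal C)$] The families $(c_g)_{g\in\GG}$ and $(d_g)_{g\in\GG}$ are
uniformly bounded and uniformly equicontinuous on $O$.
\item[$(HK)$] $K$ is of bounded variation (in particular bounded), vanishes
outside $[-1/2,1/2]^d$ and has integral $1$. The class
$\KK:=\{K(\lambda\cdot-z):\lambda>0,\ z\in\RRR^d\}$ is VC subgraph.
\item[$(HV)$] $h_n\downarrow0$, \ $nh_n^d\uparrow\infty$, \
$\log(1/h_n)/\log\log n\to\infty$ \ and \
$h_n^d\big(n/\log(1/h_n)\big)^{1-2/p}\to\infty$.
\end{description}
Set
\[
\Delta^2(g,z):=\EEE\Big(\big(\langle c_g(z),g(Y)\rangle+d_g(z)\big)^2\,\Big|\,Z=z\Big),
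\qquad \Delta(\GG):=\sup_{g\in\GG,\;z\in H}\Delta(g,z),
\]
\[
S_n:=\sup_{g\in\GG,\;z\in H,\;h_n\le h\le\mh_n}
\frac{|W_n(g,h,z)|}{\sqrt{2nh^d\log(h^{-d})}}.
\]
Theorem 2 of Varron and Van Keilegom (2011) asserts that, under the first four
assumptions, if $(h_n)$ and $(\mh_n)$ both satisfy $(HV)$ and $h_n=o(\mh_n)$, then
\begin{equation}\label{law}
\lim_{n\to\infty}S_n=\Delta(\GG)\nK\quad\text{almost surely.}
\end{equation}

\subsection{The precise form of that result}\label{new}
Some care is needed with $H$. If $H=[0,1]\cup\{2\}$, the isolated point may
determine $\Delta(\GG)$, although it contributes nothing to the limit of $S_n$.
To single out the points that do contribute, let $\NN(A,h)$ be the largest number
of points of $A$ whose mutual distances exceed $h$, and define
\[
H_*:=\Big\{z\in H:\ \lim_{h\to0}\frac{\log\NN(H\cap U,h)}{\log(h^{-d})}=1
\text{ for every neighbourhood $U$ of $z$}\Big\}.
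\]
This set contains the closure of the interior of $H$. Write
$\Delta_*(\GG):=\sup\{\Delta(g,z):g\in\GG,\ z\in H_*\}$.

\begin{theo}\label{T1}
Suppose that $(Hf)$, $(HG)$, $(H\mathcal C)$ and $(HK)$ hold, that $(h_n)$ and
$(\mh_n)$ satisfy $(HV)$, and that $h_n\le\mh_n$ for large $n$. Then, almost surely,
\[
\Delta_*(\GG)\nK\le\liminf_{n\to\infty}S_n\le\limsup_{n\to\infty}S_n\le\Delta(\GG)\nK.
\]
In particular (\ref{law}) holds if $H_*=H$, for instance if $H$ is the closure of
its interior.
\end{theo}

For every other $H$, the assertion recalled in Section \ref{old} is false.

\begin{theo}\label{T2}
Suppose that $(Hf)$ and $(HK)$ hold and that $H_*\ne H$. Then $\GG$, its
coefficients and the sequences $h_n=o(\mh_n)$ can be chosen so that all the
assumptions are met and $\liminf_n S_n<\Delta(\GG)\nK$ almost surely.
\end{theo}

\begin{rem}
The distinction between $H$ and $H_*$ does not arise for Einmahl and Mason
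(2000), who work on intervals. It is also immaterial when $\Delta(g,z)$ does not
depend on $z$, as in density estimation, because then $\Delta_*(\GG)=\Delta(\GG)$.
\end{rem}

\begin{rem}
The choice $\mh_n=h_n$ is allowed, so the fixed bandwidth law is proved at the
same time. The proof of Theorem \ref{T1} does not use the monotonicity conditions
in $(HV)$. It uses bounded variation only through the boundedness of $K$, and
equicontinuity only through the continuity of each $c_g$ and $d_g$.
\end{rem}

\subsection{Comparison with earlier proofs}
Varron and Van Keilegom follow the scheme of Einmahl and Mason (2000). They
replace $\GG$, $H$ and $[h_n,\mh_n]$ by fine finite grids, and get the constant
from Bernstein's inequality at the grid points. They must then show that the
oscillations between grid points are negligible. This takes $L^2$ continuity
estimates in $g$, $z$ and $h$, a moment bound with a logarithmic factor, and
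Talagrand's inequality. Their inner bound is quoted from Einmahl and Mason. The
related functional laws of Mason (2004) and Varron (2008) also rest on grids and
oscillations, together with Gaussian approximation and functional large deviations.

The grids and the oscillations can both be dispensed with. Let $h$ range over
$(r/2,r]$, let $z$ range over a cube of radius $r$, and let $g$ range over all of
$\GG$. The functions involved live on one cube of volume $O(r^d)$. Hence the basic
entropy bound shows that the supremum of $|W_n|$ has mean $O(\sqrt{nr^d})$, which
is negligible against $\sqrt{nr^d\log(r^{-d})}$. By Bousquet's inequality, the
whole supremum then obeys, to first order, the same tail bound as a single sum,
\emph{with the exact constant}. A union bound ends the argument.

Several ingredients are borrowed. Cutting a class into pieces with small
envelopes before applying Talagrand's inequality is a device of Gin\'e and
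Koltchinskii (2006, Theorem $2.1'$), who use it, with unspecified constants, for
ratio type processes. The truncation is that of Einmahl and Mason (2000), and the
summation over a geometric sequence of bandwidths is as in Varron (2008). For the
inner bound we keep the Poissonisation over disjoint windows of Deheuvels and
Mason (1992) and Einmahl and Mason (2000), and we treat each window by Cram\'er's
change of measure.

\section{Proof of Theorem \ref{T1}}\label{PT1}
The letter $C$ stands for finite constants that depend only on $P$, $H$, $O$,
$K$, the class $\GG$ and its coefficients. All bandwidths are tacitly smaller
than a fixed $h_0<1$, chosen so that $O$ contains every point within $2h_0$ of
$H$. Put
\[
L(h):=\log(h^{-d}),\qquad \sigma:=\Delta(\GG)\nK,\qquad
G:=1+G_1+\cdots+G_k,\qquad\beta:=1+k\alpha .
\]
Given $Z=z\in O$, the $L^p$ norm of $G(Y)$ is at most $\beta$. Define
\[
q_{g,z}(y):=\frac{\langle c_g(z),g(y)\rangle+d_g(z)}{f_Z(z)^{1/2}},\qquad
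\psi_{g,h,z}(y,x):=h^{-d/2}q_{g,z}(y)K\Big(\frac{x-z}{h}\Big),
\]
so that $S_n$ is the supremum of $|T_n(\psi_{g,h,z})|/\sqrt{2nL(h)}$. For
$z\in H$, the function $q_{g,z}$ is a linear combination of $1,g_1,\ldots,g_k$
whose coefficients are bounded by a constant $M$. Therefore
\begin{equation}\label{env}
|\psi_{g,h,z}(y,x)|\le Ch^{-d/2}G(y)1_{\{|x-z|\le h/2\}}.
\end{equation}

\subsection{Truncation and variances}
Write $\psi^\gamma_{g,h,z}:=\psi_{g,h,z}1_{\{G(y)\le\gamma\}}$ and, with $1/\infty:=0$,
\[
\gamma(n,h):=\beta\Big(\frac{n}{L(h)}\Big)^{1/p},\qquad
\eta(n,h):=\gamma(n,h)\sqrt{\frac{L(h)}{nh^d}}
=\beta\bigg[h^d\Big(\frac{n}{L(h)}\Big)^{1-2/p}\bigg]^{-1/2}.
\]
In each of its two arguments, $\gamma$ is nondecreasing and $\eta$ is
nonincreasing. The last condition in $(HV)$ says that $\eta(n,h_n)\to0$.

\begin{lem}\label{trunc}
There is a finite random variable $\Gamma$ such that, almost surely, for all $n$,
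$h$, $g\in\GG$, $z\in H$ and $\gamma\ge\gamma(n,h)$,
\[
|T_n(\psi_{g,h,z}-\psi^\gamma_{g,h,z})|\le\Gamma\,\eta(n,h)\sqrt{nL(h)}.
\]
\end{lem}
\begin{pf}
If $p=\infty$, then $G(Y)\le\beta$ almost surely on $\{Z\in O\}$, and the left
side vanishes. Otherwise $V(y,x):=G^p(y)1_O(x)$ is $P$-integrable, and (\ref{env}) gives
\[
|\psi_{g,h,z}-\psi^\gamma_{g,h,z}|\le Ch^{-d/2}\gamma(n,h)^{1-p}\,V
=C\beta^{-p}\,\eta(n,h)\sqrt{nL(h)}\;\frac Vn .
\]
Take $\Gamma:=C\beta^{-p}\big(PV+\sup_nn^{-1}\sum_{i\le n}V(Y_i,Z_i)\big)$, which
is almost surely finite by the strong law of large numbers.
\end{pf}

\begin{lem}\label{var}
Each $\Delta(g,\cdot)$ is continuous on $H$. Moreover
$P\psi_{g,h,z}^2\to\Delta^2(g,z)\nK^2$ as $h\to0$, uniformly in $g\in\GG$ and $z\in H$.
\end{lem}
\begin{pf}
Here we may suppose that $p$ is finite. For $x,z\in O$ and $t>0$,
\[
\int G^2(y)|f(y,x)-f(y,z)|\,dy\le t^2\int|f(y,x)-f(y,z)|\,dy+Ct^{2-p}.
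\]
By Scheff\'e's lemma the last integral tends to $0$ as $x\to z$. So
$x\mapsto G^2f(\cdot,x)$ is continuous from $O$ to $L^1(dy)$ and, by compactness,
the left side tends to $0$ as $|x-z|\to0$, uniformly in $z\in H$. Since
$|q_{g,z}|\le MG$ and the coefficients of $q_{g,z}$ are continuous in $z$, both
claims follow from the identities
\[
\Delta^2(g,z)=\int q_{g,z}^2(y)f(y,z)\,dy,\qquad
P\psi_{g,h,z}^2=\iint K^2(u)\,q_{g,z}^2(y)f(y,z+hu)\,dy\,du.
\]
\end{pf}

\subsection{Outer bounds}
\subsubsection{Step 1: two classical inequalities}
A class $\FF$ with envelope $F$ is \emph{of VC type}, with characteristics
$(A,v)$, if for each finitely supported probability $Q$ and each $0<\e\le1$ it can
be covered by at most $(A/\e)^v$ closed balls of $L^2(Q)$ of radius
$\e\,(QF^2)^{1/2}$. VC subgraph classes are of VC type (van der Vaart and Wellner,
1996, Theorem 2.6.7). So are the sum and the product of two classes of VC type,
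for the sum and the product of the envelopes (see, e.g., Chernozhukov \textit{et
al.}, 2014, Lemma A.6). The characteristics are preserved when one passes to a
subclass. They are also preserved when $\FF$ and $F$ are multiplied by a function
$\chi\ge0$, as one sees by replacing $Q$ with the normalisation of $\chi^2dQ$.
Write $\|T_n\|_\FF:=\sup_{\varphi\in\FF}|T_n(\varphi)|$.

\begin{fact}[van der Vaart and Wellner, 1996, Theorem 2.14.1]\label{F1}
Let $\FF$ be of VC type with envelope $F$. Suppose that $\FF$ is pointwise
separable or, more generally, that
$\sup_{\varphi\in\FF}|\sum_{i\le n}e_i\varphi(Y_i,Z_i)|$ is measurable for the
completion of $P^n$, for all $n$ and $e\in\RRR^n$. Then, for a constant $D$
depending only on the characteristics,
\[
\EEE\|T_N\|_\FF\le D\sqrt{N\,PF^2},\qquad N\ge1.
\]
\end{fact}

\begin{fact}[Bousquet, 2002]\label{F2}
Let $\FF$ be pointwise separable, with $|\varphi|\le b$ and $P\varphi^2\le s^2$
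for all $\varphi\in\FF$, and let $\mu\ge\EEE\|T_N\|_\FF$. Then, for all $u>0$,
\begin{equation}\label{bous}
\PPP\Big(\max_{n\le N}\|T_n\|_\FF>\mu+\sqrt{2u(Ns^2+4b\mu)}+bu\Big)\le e^{-u}.
\end{equation}
\end{fact}
This is Bousquet's form of Talagrand's inequality, applied to the centred
functions, which are bounded by $2b$. It is derived from a bound on the Laplace
transform of $\|T_N\|_\FF$, so Doob's submartingale inequality supplies the
maximum over $n$ (see Gin\'e and Nickl, 2016, Theorem 3.3.9).

\subsubsection{Step 2: the exact constant on one cell}
For an integer $N\ge1$, a scale $r$ and a point $w\in H$, set
\[
R(N,r,w):=\sup\Big\{\big|T_n\big(\psi^{\gamma(N,r)}_{g,h,z}\big)\big|:\
n\le N,\ g\in\GG,\ r/2<h\le r,\ z\in H,\ |z-w|\le r\Big\}.
\]
We write $\PPP^*$ for outer probability.

\begin{lem}\label{cell}
Given $\e,\theta>0$, there is $\delta>0$ such that, whenever $w\in H$,
$r\le\delta$ and $\eta(N,r)\le\delta$,
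\begin{equation}\label{cellbound}
\PPP^*\Big(R(N,r,w)>(\sigma+2\e)\sqrt{2\theta NL(r)}\Big)\le r^{d\theta}.
\end{equation}
\end{lem}
\begin{pf}
By Step 1, the fixed class
\[
\Phi:=\Big\{(y,x)\mapsto\Big(a_0+\sum_{l=1}^ka_lg_l(y)\Big)\kappa(x):\
|a_0|,\ldots,|a_k|\le2^{d/2}M,\ g_l\in\GG_l,\ \kappa\in\KK\Big\}
\]
is of VC type with envelope $CG$. Put $s:=\sigma+\e$ and
\[
\chi(y,x):=r^{-d/2}1_{\{G(y)\le\gamma(N,r),\ |x-w|\le2r\}},\qquad
\FF:=\{\varphi\in\chi\Phi:\ P\varphi^2<s^2\}.
\]
Truncation lowers second moments, so Lemma \ref{var} shows that, for small $r$,
the class $\FF$ contains every function appearing in $R(N,r,w)$. It has the same
characteristics as $\Phi$, and its envelope $F:=C\chi G$ satisfies
\[
PF^2\le Cr^{-d}\beta^2\,\PPP(|Z-w|\le2r)\le C,\qquad
F\le b:=C\eta(N,r)\sqrt{N/L(r)}.
\]
If $\KK$ is pointwise separable, as it is when $K$ is continuous, then so is
$\Phi$. So is $\FF$, by bounded convergence, because the inequality defining it
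is strict. Facts \ref{F1} and \ref{F2} then give (\ref{bous}) with $\mu=C\sqrt N$.
We check in Section \ref{meas} that this conclusion holds for the other kernels too.

Take $u:=\theta L(r)$, so that $e^{-u}=r^{d\theta}$. The threshold in
(\ref{bous}), divided by $\sqrt{2Nu}$, is at most
\[
\frac{C}{\sqrt{\theta L(r)}}+\bigg(s^2+\frac{C\eta(N,r)}{\sqrt{L(r)}}\bigg)^{1/2}
+C\sqrt\theta\,\eta(N,r).
\]
This is less than $s+\e$ as soon as $r$ and $\eta(N,r)$ are small enough.
\end{pf}

\subsubsection{Step 3: summing over the cells}
Fix $\e>0$, put $\theta:=1+2\e$ and $N_j:=\lfloor(1+\e)^j\rfloor$ for $j\ge1$, and
take $\delta$ from Lemma \ref{cell}. For each dyadic $r\in\{1/2,1/4,\ldots\}$,
choose a set $\MM_r\subset H$ of at most $Cr^{-d}$ points such that every point
of $H$ is within $r$ of $\MM_r$. Consider the events in (\ref{cellbound}), with
$N=N_j$, for all triples $(j,r,w)$ such that $r$ is dyadic, $w\in\MM_r$ and
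\begin{equation}\label{adm}
r\le\delta,\qquad\eta(N_j,r)\le\delta,\qquad r^{d\e}\le j^{-2}.
\end{equation}
Since $r^{-d}r^{d\theta}\le j^{-2}r^{d\e}$, the sum of their outer probabilities
is at most $C\sum_jj^{-2}\sum_rr^{d\e}<\infty$. By the Borel--Cantelli lemma,
almost surely none of them occurs once $j$ is large.

Now let $n$ be large, $h\in[h_n,\mh_n]$, $z\in H$ and $g\in\GG$. Let $j$ be the
first index with $N_j\ge n$, so that $N_j\le(1+\e)n$ and $j=O(\log n)$. Let $r$ be
the dyadic number with $r/2<h\le r$, and let $w\in\MM_r$ be within $r$ of $z$. We
have $\eta(N_j,r)\le\eta(n,h_n)\to0$. We also have $r\le2\mh_n$ and, by $(HV)$,
$\mh_n$ tends to $0$ faster than every power of $1/\log n$. Hence (\ref{adm})
holds for all large $n$, whatever $h$ is. As $\gamma(N_j,r)\ge\gamma(n,h)$ and
$L(r)\le L(h)$, Lemma \ref{trunc} yields
\begin{align*}
|T_n(\psi_{g,h,z})|&\le R(N_j,r,w)+\Gamma\eta(n,h)\sqrt{nL(h)}\\
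&\le\big[(\sigma+2\e)(1+2\e)+\Gamma\eta(n,h_n)\big]\sqrt{2nL(h)}.
\end{align*}
Letting $n\to\infty$, and then $\e\to0$ along a sequence, we get
$\limsup_nS_n\le\sigma$ almost surely.

\subsection{Inner bounds}
We may suppose that $\Delta_*(\GG)\nK>0$. Fix $g\in\GG$, $z_0\in H_*$ and $s$ with
$0<s<\Delta(g,z_0)\nK$, and fix $\e\in(0,1/2)$. It is enough to show that
\begin{equation}\label{inner}
\liminf_{n\to\infty}S_n\ge(1-\sqrt2\,\e)\,s\quad\text{almost surely,}
\end{equation}
since countably many such choices bring the right side arbitrarily close to
$\Delta_*(\GG)\nK$. In this subsection $h:=h_n$, $L:=L(h_n)$ and
$\gamma:=\gamma(n,h_n)$.

By Lemma \ref{var}, $z_0$ has a neighbourhood $U$ with
$\inf_{H\cap U}\Delta(g,\cdot)\nK>s$. As $z_0\in H_*$, the set $H\cap U$ contains
$m=e^{(1+o(1))L}$ points $z_1,\ldots,z_m$ whose mutual distances exceed $h$. By
(\ref{env}), truncation at $\gamma$ lowers $P\psi_{g,h,z_j}^2$ by at most
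$C\gamma^{2-p}\to0$ if $p<\infty$, and not at all if $p=\infty$. Thus, by Lemma
\ref{var} again, all the functions $\psi^\gamma_{g,h,z_j}$ have $L^2(P)$ norm at
least $s$ when $n$ is large. Dividing each by its norm, we obtain functions
$\varphi_1,\ldots,\varphi_m$ with disjoint supports and
\begin{equation}\label{phi}
P\varphi_j^2=1,\qquad\sqrt{L/n}\;|\varphi_j|\le Cs^{-1}\eta(n,h_n)\to0.
\end{equation}

Let $\nu$ be a Poisson variable with mean $n$, independent of the sample, and put
\[
\xi_j:=\sqrt{L/n}\,\Big(\sum_{i=1}^\nu\varphi_j(Y_i,Z_i)-nP\varphi_j\Big).
\]
The $\xi_j$ depend on the restrictions of a Poisson process to disjoint sets, so
they are independent. Moreover
\[
\Lambda_j(t):=\log\EEE e^{t\xi_j}=nP\big(e^{\tau\varphi_j}-1-\tau\varphi_j\big),
\qquad\text{where }\tau:=t\sqrt{L/n}.
\]
We have $\Lambda_j(0)=\Lambda_j'(0)=0$ and, by (\ref{phi}),
$\Lambda_j''(t)=L\,P(\varphi_j^2e^{\tau\varphi_j})=(1+o(1))L$, uniformly in $j$
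and in $t\in[0,2]$.

Take $t:=\sqrt2-\e$. Under the probability with density
$e^{t\xi_j-\Lambda_j(t)}$, the variable $\xi_j$ has mean
$\Lambda_j'(t)=(t+o(1))L$ and variance $\Lambda_j''(t)=(1+o(1))L$. By Chebyshev's
inequality, that probability gives mass at least $1/2$ to $\{|\xi_j-tL|<\e L\}$
for large $n$. Consequently, uniformly in $j$,
\[
\PPP\big(\xi_j>(t-\e)L\big)\ge\tfrac12e^{\Lambda_j(t)-t(t+\e)L}
=e^{-(t^2/2+t\e+o(1))L}=e^{-(1-\e^2/2+o(1))L}.
\]
By independence, and because $L/\log\log n\to\infty$, we have for large $n$
\[
\PPP\Big(\max_{j\le m}\xi_j\le(t-\e)L\Big)\le\exp\big(-e^{(\e^2/2+o(1))L}\big)\le n^{-2}.
\]
Conditioning on $\{\nu=n\}$, which has probability at least $1/(e\sqrt n)$, gives
\[
\PPP\Big(\max_{j\le m}T_n(\varphi_j)\le(\sqrt2-2\e)\sqrt{nL}\Big)\le e\,n^{-3/2}.
\]
By the Borel--Cantelli lemma, almost surely and for all large $n$, some $j$
satisfies $T_n(\psi^\gamma_{g,h,z_j})>(1-\sqrt2\,\e)s\sqrt{2nL}$. Lemma
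\ref{trunc} removes the truncation, and (\ref{inner}) follows.

\subsection{A point of measurability}\label{meas}
Pointwise separability of $\KK$ is commonly assumed (Mason, 2004; Varron, 2008),
and under that assumption the proof is complete. As it is not part of $(HK)$, we
verify that the class $\FF$ in the proof of Lemma \ref{cell} always satisfies
(\ref{bous}) with $\mu=D\sqrt{N\,PF^2}$. Let $t_0$ be the corresponding threshold.

Replacing each $\GG_l$ by its countable dense subclass does not change
$\|T_n\|_\FF$. The class $\FF$ is then indexed by a Borel subset of a Euclidean
space, and $\varphi(y,x)$ is jointly Borel in the index and $(y,x)$. By the
measurable projection theorem, suprema over $\FF$ are universally measurable.
Hence Fact \ref{F1} applies to $\FF$ and to $\{\varphi^2:\varphi\in\FF\}$. If
$P_m$ is the empirical law of an auxiliary sample of size $m$ from $P$, it follows
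that, in probability as $m\to\infty$,
\begin{equation}\label{gc}
\sup_{\varphi\in\FF}|P_m\varphi-P\varphi|\to0,\qquad
\sup_{\varphi\in\FF}|P_m\varphi^2-P\varphi^2|\to0,\qquad P_mF^2\to PF^2.
\end{equation}
Draw $N$ points with replacement from the auxiliary sample. On the finite support
of $P_m$ every class is pointwise separable. So, given the auxiliary sample, Facts
\ref{F1} and \ref{F2} apply to these $N$ points, with $P_m$ in place of $P$. Fix
$t>t_0$. By (\ref{gc}), the statistic $\max_{n\le N}\|T_n\|_\FF$, computed from
these points and centred under $P$, exceeds $t$ with probability at most
$e^{-u}+o(1)$ as $m\to\infty$. With probability at least $1-N^2/m$ no index is
drawn twice, and given that event the $N$ points are independent with law $P$.
Letting $m\to\infty$ and then $t\downarrow t_0$ gives (\ref{bous}). This ends the
proof of Theorem \ref{T1}.\hfill$\Box$

\section{Proof of Theorem \ref{T2}}\label{PT2}
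Let $z_0\in H\setminus H_*$. Since $\NN(H,h)\le Ch^{-d}$, there are a
neighbourhood $U$ of $z_0$, a number $a\in(0,1)$ and a sequence $s_i\downarrow0$
with $\NN(H\cap U,s_i)\le s_i^{-da}$. Choose $\theta\in(\sqrt a,1)$ and set
\[
h_n:=n^{-1/(2d)},\qquad\mh_n:=h_n^\theta.
\]
Let $\GG$ consist of the single function $g=0$, with $G_l=0$ and $c_g=0$, and let
$d_g$ be continuous, with compact support in $U$ and $d_g(z_0)=1$. All the
assumptions hold with $p=\infty$, truncation has no effect, and $\sigma>0$.

Take $n=\lfloor s_i^{-2d}\rfloor$, so that $h_n\ge s_i$ and $h_n/s_i\to1$. A
maximal subset of $H\cap U$ with mutual distances exceeding $s_i$ has
$O(h_n^{-da})$ points, and every point of $H\cap U$ is within $h_n$ of it. Apply
Lemma \ref{cell}, with $N=n$, to each $w$ in this subset and each dyadic
$r\in[h_n,2\mh_n)$. Since $W_n(g,h,z)=0$ for $z\notin U$, we get, for each $\e>0$,
\[
\PPP^*\big(S_n>(\sigma+2\e)\sqrt\theta\,\big)=O\big(h_n^{-da}\,\mh_n^{d\theta}\big)
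=O\big(h_n^{d(\theta^2-a)}\big)\to0\qquad(i\to\infty).
\]
These probabilities are summable along a subsequence. Hence
$\liminf_nS_n\le(\sigma+2\e)\sqrt\theta$ almost surely, and this is less than
$\sigma$ for small $\e$.\hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bousquet, O. (2002). A Bennett concentration inequality and its application
to suprema of empirical processes. \textit{C. R. Math. Acad. Sci. Paris} 334,
495--500.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian
approximation of suprema of empirical processes (with supplement). \textit{Ann.
Statist.} 42, 1564--1597.
\item Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated
logarithm for the increments of empirical and quantile processes. \textit{Ann.
Probab.} 20, 1248--1287.
\item Einmahl, U. and Mason, D. M. (2000). An empirical process approach to the
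uniform consistency of kernel-type function estimators. \textit{J. Theoret.
Probab.} 13, 1--37.
\item Gin\'e, E. and Koltchinskii, V. (2006). Concentration inequalities and
asymptotic results for ratio type empirical processes. \textit{Ann. Probab.} 34,
1143--1216.
\item Gin\'e, E. and Nickl, R. (2016). \textit{Mathematical Foundations of
Infinite-Dimensional Statistical Models}. Cambridge University Press.
\item Mason, D. M. (2004). A uniform functional law of the logarithm for the
local empirical process. \textit{Ann. Probab.} 32, 1391--1418.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence
and Empirical Processes}. Springer, New York.
\item Varron, D. (2008). A limited in bandwidth uniformity for the functional
limit law of the increments of the empirical process. \textit{Electron. J.
Statist.} 2, 1043--1064.
\item Varron, D. and Van Keilegom, I. (2011). Uniform in bandwidth exact rates
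for a class of kernel estimators. \textit{Ann. Inst. Statist. Math.} 63,
1077--1102. arXiv:1201.5507.
\end{list}

\end{document}
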